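# QUILT: Learning Free Energies at Polynomial Simulation Cost Whenever the Ideal Tempering Ladder Mixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive biasing is circular: efficient sampling needs an accurate free energy, and learning the free energy needs samples. We show that the circle can be broken for any model class and any number of collective variables (CVs). We work with the tempering ladder of VESPER, in which one model both biases physical walkers and defines the law of auxiliary CV walkers. Suppose that a class $\mathcal G$ contains an accurate free energy whose ladder has relaxation time $\tau$, and that one metastable state of non-negligible probability can be sampled. Our algorithm, QUILT, then learns the free energy and samples the Boltzmann law in $O(\tau^2\log|\mathcal G|)$ simulation steps. The prefactor is polynomial in the number of levels, the inverse accuracy and the inverse probability of the initial state. Barrier heights and dimensions do not otherwise enter. We assume nothing about mixing under incorrect biases, at individual levels, or at fixed CV values. The bound counts microscopic simulation and treats computations on the models as exact and free. We also prove that $\Omega(\tau\log|\mathcal G|)$ steps are necessary, and that gradient descent on the VESPER objective can take exponentially long under the same hypotheses. If the start is cold, or if the CVs must also be learned, every algorithm needs exponentially many energy evaluations in the worst case.

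## 1 Introduction

Adaptive biasing methods estimate a free energy while using the estimate to flatten the simulated landscape [2, 3]. Neural representations [4] make this possible in CV spaces too large for any histogram. The usual justification describes the end of the calculation: once the free energy is right, the biased dynamics mixes quickly. Before that point, however, the model is wrong wherever the simulation has not been. Its errors create new barriers and traps, which can hide the very data needed to correct them. Does fast mixing under the correct bias imply that this bias can be found?

Kaplan, Pérez-Lemus, Hua, de Pablo and Vanden-Eijnden [1] recently proposed VESPER. It trains one model on a ladder of tempering levels by contrasting biased molecular dynamics (MD) with auxiliary walkers that sample the tempered model. Their convergence theorem concerns infinite populations on uncoupled levels and assumes a Polyak–Łojasiewicz inequality. Its rate is limited by the worst log-Sobolev constant over all levels and all models in a sublevel set of the objective. That constant is typically exponentially small in the remaining barrier heights, so the theorem leaves the question open.

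We answer it with QUILT (QUantile Iteration on a Ladder of Temperings). QUILT keeps the shared model and the two populations of VESPER. It passes their contrast through a bounded function and pools candidate models by a smoothed quantile. The analysis rests on a property of the two populations. A model that is too low on some region repels the physical walkers from it, but *attracts* the auxiliary walkers. Any artificial barrier that matters is therefore visible in the contrast. In the absence of such a barrier, the biased dynamics inherits enough of the Poincaré inequality of the correct model to reveal the remaining errors.

The results are as follows.

- **Polynomial simulation cost for every model class.** With one physical walker and one auxiliary sample per epoch, QUILT needs $O(\tau^2\log|\mathcal G|)$ steps (Theorem 1). For neural networks, $\log|\mathcal G|$ is the number of parameters up to a logarithm.
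- **A contrast inequality without equilibration.** For every bias, the contrast produced by a short run controls the free-energy error (Proposition 2). This replaces both the uniform log-Sobolev assumption and the Polyak–Łojasiewicz assumption of [1].
- **A separation from gradient descent.** On a double well of height $\Delta$, QUILT needs $O(\log\Delta)$ steps. The VESPER gradient flow needs $\Omega(e^{\Delta/2})$ for every ladder and learning rate, with or without replica exchange (Proposition 5).
- **Limits for all algorithms.** The dependence on $\log|\mathcal G|$ is optimal. Neither the warm start nor the prior choice of CVs can be removed (Theorem 6).

## 2 Methodology

### 2.1 Collective variables and the tempering ladder

Energies are in units of $k_BT$, and $\pi(f)$ denotes $\int f\,d\pi$. Let $\varrho\propto e^{-U}$ be the Boltzmann law on $\mathcal X$ and let $s:\mathcal X\to\mathcal S$ be the CV map, both spaces being standard Borel. The law of $s$ under $\varrho$ has a density $p>0$ with respect to a reference probability $u$, such as the uniform law. The free energy is $G_\star=-\log p$.

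Fix levels $0\le\alpha_1<\dots<\alpha_K=1$. For bounded measurable $G$, and for $G=G_\star$, put

$$
A_k(G)=\int e^{-\alpha_kG}\,du,\qquad P_{G,k}=\frac{e^{-\alpha_kG}}{A_k(G)}\,u .
$$

We call $G$ *normalized* if $A_K(G)=1$. The auxiliary and physical measures of all levels are collected in

$$
P_G=\frac1K\sum_kP_{G,k}\otimes\delta_k,\qquad
\nu_G=\frac1K\sum_k\frac{e^{(1-\alpha_k)G\circ s}}{A_k(G)}\,\varrho\otimes\delta_k . \tag{1}
$$

The measure $\nu_G$ lives on $\mathcal Z=\mathcal X\times\{1,\dots,K\}$. Its levels are weighted by the *auxiliary* partition functions, which depend only on the model. It need not have mass one:

$$
\text{the }(s,k)\text{-marginal of }\nu_G\text{ is }e^{G-G_\star}P_G. \tag{2}
$$

In particular, $\nu_\star=\nu_{G_\star}$ is a probability with marginal $P_\star=P_{G_\star}$. Conditioned on level $K$, it is $\varrho$.

Fix a proposal kernel $q$ on $\mathcal Z$ that does not depend on $G$, and let $\Pi_G$ be the Metropolis–Hastings kernel for $\nu_G$. Its flux and Dirichlet form are [6]

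$$
\begin{aligned}
J_G(dz,dz')&=\nu_G(dz)q(z,dz')\wedge\nu_G(dz')q(z',dz),\\
\mathcal E_G(f,h)&=\tfrac12\iint(f(z)-f(z'))(h(z)-h(z'))\,dJ_G=\nu_G\big(h\,(f-\Pi_Gf)\big).
\end{aligned}\tag{3}
$$

For example, $q$ may either propose a change of level or run a segment of unbiased Langevin MD with fresh momenta. Such a segment is $\varrho$-reversible, so acceptance depends only on the model.

The relaxation time $\tau(G)$ is the least constant such that, for all bounded $f$,

$$
\min_{c\in\mathbb R}\nu_G\big((f-c)^2\big)\le\tau(G)\,\mathcal E_G(f,f).
$$

One walker thus moves through the levels, as in simulated tempering [5]. When adjacent levels overlap, rapid mixing of replica exchange implies rapid mixing of this serial form [7].

### 2.2 Assumptions

Let $\mathcal G$ be a finite class of at least two bounded measurable functions on $\mathcal S$.

- **(A1) Approximation.** Some $G_\circ\in\mathcal G$ satisfies $G_\circ\le G_\star$ and $\nu_{G_\circ}(\mathcal Z)\ge1-\delta$.
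- **(A2) Mixing of that one model.** $\tau(G_\circ)\le\tau$, where $\tau\ge1$.
- **(A3) Warm start.** We can draw from a law $\mu_0\le M\varrho$.

By (2), the mass condition in (A1) reads $P_{G_\circ}(1-e^{G_\circ-G_\star})\le\delta$. The model may therefore underestimate the free energy arbitrarily on a set of small tempered mass. If $G_\star-\delta\le G_\circ\le G_\star$, then $e^{-\delta}\nu_\star\le\nu_{G_\circ}\le\nu_\star$. In that case (A1) holds and $\tau(G_\circ)\le e^\delta\tau(G_\star)$.

Parametric families are covered by discretization. Suppose that $\theta\mapsto G_\theta$ is $L$-Lipschitz on $[-b,b]^n$ for the supremum norms, and that some $G_\theta$ is uniformly within $\delta/4$ of $G_\star$. The functions $G_\theta-\delta/2$, with $\theta$ in a grid, then satisfy (A1) with

$$
\log|\mathcal G|\le n\log(1+4bL/\delta). \tag{4}
$$

The standard instance of (A3) is local equilibrium in one metastable state $E$, such as a folded state, with $M=1/\varrho(E)$. No other state or transition path needs to be known.

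### 2.3 Coupled sampling and learning

Choose a mean run length $N\ge1$ and set $m=KM$. Define

$$
\chi(y)=(1-2my)_+,\qquad\psi(y)=\frac1{1+y},\qquad\Psi(v)=\chi(e^v)+\frac1N\psi(e^v).
$$

The large term $\chi$ detects artificial barriers. The small term $\psi/N$ measures the remaining error.

For normalized $G$, let $\mu_G$ be the final law of the following run. Start from $\mu_0$ at level $K$, and take $j\ge0$ steps of $\Pi_G$ with probability $N^j/(N+1)^{j+1}$. The mean number of steps is $N$.

**Algorithm (QUILT).** Let $w_1$ be uniform on $\mathcal G$. For $t=1,\dots,T$:

1. *Pool.* Find the function $G_t$ and the constant $\lambda_t$ such that
$$
\sum_{H\in\mathcal G}w_t(H)\,\Psi\big(G_t(s)-H(s)\big)=\lambda_t\quad\text{for all }s,\qquad\int e^{-G_t}\,du=1. \tag{5}
$$
2. *Sample.* Let $y_t$ be the final CV value of one physical run with law $\mu_{G_t}$. Let $y_t'$ be the CV value of one auxiliary draw from $P_{G_t}$.
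3. *Update.* Set $w_{t+1}(H)=w_t(H)\,(1+g_t(H)/12)$, where
$$
g_t(H)=\Psi\big((G_t-H)(y_t')\big)-\Psi\big((G_t-H)(y_t)\big).
$$

Equation (5) has a unique solution (Lemma S1), which is a smoothed pointwise quantile of the candidates. It gives $\sum_Hw_t(H)g_t(H)=0$. Since $|g_t|\le2$, each $w_t$ is a probability vector.

If $\Psi(v)$ were $-v$, then $G_t$ would be the mean model up to a constant, and $g_t(H)$ would be the contrast that drives VESPER, taken in the direction $H-G_t$.

The *simulation cost* is the number of steps of $\Pi_{G_t}$, together with the $T$ draws from $\mu_0$. These are the only operations that involve $U$. Pooling, updating, computing $A_k(G_t)$ and drawing from $P_{G_t}$ involve only the models. We take them to be exact and do not count them.

### 2.4 Convergence

Let $\|\cdot\|$ denote total variation distance. For normalized $G$, define

$$
\operatorname{err}(G)=P_\star\big(|G-G_\star|\wedge1\big)+\|P_G-P_\star\|+\|\mu_G-\nu_\star\|.
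$$

The first term is the free-energy error over all levels, with one common additive constant. If $\alpha_1=0$, it covers the whole CV domain, including regions of negligible Boltzmann weight. The last term controls microscopic sampling: conditioned on level $K$, the law $\mu_G$ is within $O(K\operatorname{err}(G))$ of $\varrho$.

Throughout, $C$ denotes a universal constant whose value may change.

> **Theorem 1 (Polynomial simulation cost).** Under (A1)–(A3), for all $N,T\ge1$,
> $$
> \frac1T\sum_{t=1}^T\mathbb E\operatorname{err}(G_t)^2\le C\left(\frac{KN\log|\mathcal G|}{T}+\frac{\tau M^3K^7}{N}+K^3\delta\right). \tag{6}
> $$
> In particular, let $0<\varepsilon\le1$, $N=\tau M^3K^7\varepsilon^{-2}$ and $T=\lceil KN\varepsilon^{-2}\log|\mathcal G|\rceil$. A uniformly chosen iterate has $\mathbb E\operatorname{err}^2\le C(\varepsilon^2+K^3\delta)$, and the expected simulation cost is
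> $$
> O\big(\tau^2\log|\mathcal G|\cdot M^6K^{15}\varepsilon^{-6}\big).
> $$

The chains $\Pi_{G_t}$ may have arbitrarily long relaxation times, even at the end of the calculation. The proof avoids them through an inequality that holds for every model.

> **Proposition 2 (Contrast inequality).** Assume (A1)–(A3), and let $G$ be bounded and normalized. Put $Y=e^{G-G_\circ}$ and
> $$
> \omega=P_G(\chi(Y)),\qquad\Gamma=P_G(\psi(Y))-\mu_G(\psi(Y)),\qquad\xi=\frac{\tau M^3K^6}{N}+K^2\delta .
> $$
> Then $\mu_G(\chi(Y))\le\omega/2$, and
> $$
> \operatorname{err}(G)^2\le CK\left(\frac{N\omega}{4}+\Gamma+C\xi\right). \tag{7}
> $$

The theorem extends to dynamics driven by bias forces. It also holds when the pooled model is built from a polynomial-size ensemble.

**Proposition 3 (Langevin dynamics and finite ensembles).**

(a) Let $\mathcal X=\mathbb T^d$, let $U$ be smooth, and let $H\circ s$ be $L$-Lipschitz for every $H\in\mathcal G$. Replace $\Pi_G$ by overdamped Langevin dynamics in the potential $U-(1-\alpha_k)G\circ s$, with Metropolis moves to each adjacent level attempted at rate one. Run it for an exponential time of mean $N$, and impose (A2) on its Dirichlet form. Then (6) holds with $\tau$ replaced by $(1+L^2)\tau$.

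(b) Let $\mathcal S\subset[0,1]^D$, and let every $H\in\mathcal G$ be $L$-Lipschitz for the supremum norm. In (5), replace $w_t$ by the empirical law of $n$ independent draws from $w_t$, and renormalize the weights after each update. Then (6) holds with the additional term $CKN\sqrt{D\log(2+Ln)/n}$.

In (b), the class is accessed only by drawing models from the Gibbs law of the training loss $-\sum_{i<t}\log(1+g_i(H)/12)$.

### 2.5 Related work

**Convergence of adaptive biasing.** Exponential convergence is known for mean-field adaptive biasing force and potential dynamics [8, 9, 10]. In these models the bias is built from the exact law of the walker. Asymptotic results for well-tempered metadynamics and Wang–Landau sampling rely on equilibration under the current bias [11, 12, 13]. Lee, Santana-Gijzen and Weare [14] give relative-error bounds for umbrella sampling, which stratifies a low-dimensional CV space. We know of no earlier polynomial bound for a general model class that assumes mixing only under an accurate bias.

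**Learning weights for Markov chains.** Jerrum, Sinclair and Vigoda [15] learn a polynomial-size table of ideal weights by annealing. Ge, Lee and Risteski [16] learn simulated-tempering weights in a similar way. Both establish mixing at every stage and keep the weights close to ideal throughout. Here the unknown is a function on a high-dimensional space, and the intermediate models can be arbitrarily wrong.

**Borrowed ideas.** The ladder, the shared model and the two-population contrast come from [1]. The product update and its second-order analysis are due to Cesa-Bianchi, Mansour and Stoltz [17]. Choosing a prediction against which the pooled bet cannot win, as in (5), is the principle of defensive forecasting [18]. The function $\psi$ appears in Bennett's acceptance ratio [19] and in noise-contrastive estimation [20]. The fact that short runs have small Dirichlet energy without mixing is the basis of [21, 22]. Exploration through overestimation is familiar from reinforcement learning [23]. The new ingredient is Proposition 2.

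## 3 Analytic landscapes

In the examples below, $u$ is uniform. The *two-level ladder* has $(\alpha_1,\alpha_2)=(0,1)$. Its proposal either switches level or moves $x$ by a kernel $q_0$, each with probability $1/2$.

**Proposition 4 (The flat level controls the ladder).** Suppose that the Metropolis–Hastings chain with proposal $q_0$ for the flat law $\nu_\flat=\varrho/(p\circ s)$ has relaxation time at most $\tau_\flat$, where $\tau_\flat\ge1$. Then the two-level ladder has $\tau(G_\star)\le6\|p\|_\infty\tau_\flat$.

If $G_\star$ is $L$-Lipschitz on $[0,1]^D$ for the supremum norm, then $\|p\|_\infty\le e(1+L)^D$. With few CVs, Theorem 1 thus gives a cost polynomial in $\tau_\flat$ and in the energy scale $L$. With many CVs, $\|p\|_\infty$ is large and intermediate levels are needed to bridge the endpoints.

### 3.1 A double well that traps gradient descent

Let $\mathcal X=\mathcal S=\{1,2,3\}$ with the identity CV, and let $U=(0,\Delta,0)$ with $\Delta\ge2$. Each neighbor is proposed with probability $1/2$. Consider the model $G_\theta=(0,\Delta-\theta,\theta)$. It is exact up to a constant at $\theta=0$, and the VESPER objective is convex in $\theta$.

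**Proposition 5 (Exponential separation).** Start all physical walkers in state 1.

(a) QUILT on the two-level ladder, with a grid over $\theta\in[0,\Delta]$ and over an additive constant, reaches $\mathbb E\operatorname{err}^2\le\varepsilon^2$ at cost $O(\varepsilon^{-6}\log(\Delta/\varepsilon))$.

(b) Run the VESPER gradient flow from any $\theta_0\in[\Delta/2,\Delta]$, with exact auxiliary averages and $n$ physical walkers that attempt Metropolis moves at rate one. Allow any ladder, level weights, learning rate and exchanges between walkers. Then $\theta_t\ge\Delta/2$ with probability at least $1-nte^{-\Delta/2}$.

### 3.2 Lower bounds for all algorithms

Now let $\mathcal X$ be finite. An algorithm knows the family of possible instances, may compute without limit, and may query $U(x)\in\mathbb R\cup\{+\infty\}$ at any state. A step of QUILT uses at most one new query. Each instance below satisfies (A1)–(A3) with $\delta=0$, and the algorithm must succeed on every instance of the family.

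> **Theorem 6 (Lower bounds).** For all integers $n\ge2$ and $h\ge1$, there are families with the following properties.
>
> (a) *Class size and relaxation time multiply.* Here $K=1$, $M=2$, $|\mathcal G|=2^n$ and $\tau\le18h$. Producing $G$ with $\mathbb E\,P_\star(|G-G_\star|\wedge1)<1/64$ requires more than $nh/16$ queries.
>
> (b) *Cold starts are exponentially hard.* Here $K=2$, $M\le2^{n+2}$, $|\mathcal G|=2^n$ and $\tau=O(n^2)$. Sampling within total variation $1/6$ of $\varrho$ requires at least $2^n/6-1$ queries.
>
> (c) *Learning the CVs is exponentially hard.* Here $K=2$, $M=3$, and $G_\star$ is known. The CV map is an unknown one of $2^n$ candidates, and it gives $\tau=O(n^5)$. Sampling within total variation $1/6$ of $\varrho$ requires at least $2^n/6-1$ queries.

In (b), the lazy chain with the correct bias mixes in $O(\tau\log M)=O(n^3)$ steps. Thus using a bias costs a factor $\log M$, while finding it can cost order $M$. Part (c) concerns joint CV learning, which [1] proposes as an extension. It also shows that Theorem 1 fails for general families of biases, even when one member mixes rapidly.

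## 4 Discussion and conclusion

Suppose that the CVs are fixed and one significant metastable state is known. If the model class can represent the free energy and the converged ladder mixes quickly, then the free energy can be learned with polynomially much simulation. The auxiliary population is what makes the proof work, because it visits the regions from which an erroneous bias excludes the physical walker.

Theorem 1 does not bound total running time. Sampling from $w_t$ and $P_{G_t}$ and evaluating $A_k(G_t)$ can be computationally hard, and our analysis does not cover auxiliary walkers that are themselves out of equilibrium. The exponents of $K$, $M$ and $\varepsilon$ have not been optimized, and we make no claim about practical performance. Whether the optimal dependence on $\tau$ is linear or quadratic remains open.

## A Proofs

### A.1 The pooled model

**Lemma S1.** For every probability $w$ on $\mathcal G$, equation (5) has a unique solution $(G,\lambda)$. The function $G$ is bounded and measurable, and $|G(s)-G(s')|\le\max_H|H(s)-H(s')|$.

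*Proof.* The function $\Psi$ is a continuous decreasing bijection from $\mathbb R$ onto $(0,1+1/N)$. So is $g\mapsto\sum_Hw(H)\Psi(g-H(s))$. Its inverse $G^\lambda(s)$ is continuous and strictly decreasing in $\lambda$, and differs from $\Psi^{-1}(\lambda)$ by at most $\max_H\|H\|_\infty$.

The value $G^\lambda(s)$ is nondecreasing in each $H(s)$ and commutes with a common shift of these values. This gives the stated inequality and measurability. Finally, by dominated convergence, $\int e^{-G^\lambda}du$ increases continuously and strictly from $0$ to $\infty$. ∎

### A.2 Short runs under an arbitrary model

In A.2 and A.3, fix a bounded normalized $G$. Write $P,P_k,\nu,\mu$ for $P_G,P_{G,k},\nu_G,\mu_G$, and use the subscript $\circ$ for objects built from $G_\circ$. Abbreviate $\chi(Y)$ and $\psi(Y)$ to $\chi$ and $\psi$. Functions of $(s,k)$ are also viewed as functions on $\mathcal Z$, and $\mu_0$ is placed on level $K$.

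Since $G_\circ\le G_\star$, we have $A_k(G_\circ)\ge A_k(G_\star)$. Together with (1), (2) and (A1), this gives two facts.

- **(F1)** We have $\nu_\circ\le\nu_\star$, and the $(s,k)$-marginal of $\nu_\circ$ is at most $P_\circ$. In both comparisons the missing mass is at most $\delta$. Hence $\|P_\circ-P_\star\|\le\delta$.
- **(F2)** The $(s,k)$-marginal of $\nu$ is at most $YP$.

Let $R_k=A_k(G_\circ)/A_k(G)$ and $r=d\nu/d\nu_\circ$. Directly from (1),

$$
R_k=P_k(Y^{\alpha_k}),\qquad P_{\circ,k}=\frac{Y^{\alpha_k}}{R_k}P_k,\qquad r=R_kY^{1-\alpha_k},\qquad rP_\circ=YP. \tag{8}
$$

A nonincreasing and a nondecreasing function of $Y$ have nonpositive covariance. Hence, for bounded nonincreasing $F\ge0$,

$$
\nu_\circ(F(Y))\le P_\circ(F(Y))\le P(F(Y)). \tag{9}
$$

This expresses the attraction of auxiliary walkers to regions where the model is too low.

**Lemma S2.**

(i) We have $\mu=f\nu$ with $0\le f\le m$. For bounded $h$,
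$$
\mu(h)+N\mathcal E_G(f,h)=\mu_0(h). \tag{10}
$$

(ii) We have $\mu(\chi)\le\omega/2$.

(iii) If $N\ge32K$ and $\omega\le8/N$, there is a constant $c\ge0$ such that
$$
\zeta^2:=\nu_\circ\big((f-c)^2\big)\le24\tau m^2/N .
$$

*Proof.* (i) On level $K$ we have $\nu=\varrho/K$, so $f_0=d\mu_0/d\nu$ lies in $[0,m]$. By reversibility,
$$
f=\sum_{j\ge0}\frac{N^j}{(N+1)^{j+1}}\,\Pi_G^jf_0 .
$$
Thus $0\le f\le m$ and $f+N(f-\Pi_Gf)=f_0$. Integrating against $h\nu$ gives (10).

(ii) Where $\chi>0$ we have $Y\le1/(2m)$. By (i) and (F2), $\mu(\chi)\le mP(Y\chi)\le\omega/2$.

(iii) Let $B=\{Y<1/(4m)\}$. On $B$ we have $\chi\ge1/2$, so (9) gives
$$
\nu_\circ(B)\le P(B)\le2\omega\le16/N\le1/(2K).
$$
In particular, $P_k(B)\le1/2$ for every $k$. By (8), $R_k\ge\frac12(4m)^{-\alpha_k}$, and therefore $r\ge1/(8m)$ outside $B$.

By (3), $J_\circ\le8mJ_G$ on pairs with both ends outside $B$. The remaining pairs have $J_\circ$-mass at most $2\nu_\circ(B)$. Taking $h=f$ in (10) gives $\mathcal E_G(f,f)\le m/N$. Hence
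$$
\mathcal E_\circ(f,f)\le8m\,\mathcal E_G(f,f)+m^2\nu_\circ(B)\le24m^2/N .
$$
Now apply (A2), with $c=\nu_\circ(f)/\nu_\circ(\mathcal Z)$. ∎

### A.3 Proof of Proposition 2

The first assertion is Lemma S2(ii). For (7), note that $\operatorname{err}(G)\le3$ and $\Gamma\ge-1$. For large $C$, the inequality is therefore immediate if $\omega>8/N$ or $\xi>10^{-6}$. Assume that neither holds.

Then $N\ge32K$, and Lemma S2(iii) gives
$$
\zeta^2\le\frac{24\,\xi}{MK^4},\qquad\delta\le\frac{\xi}{K^2}. \tag{11}
$$
On level $K$ we have $\nu_\circ=\varrho/(KR_K)$. By (F1), $1-K\delta\le1/R_K\le1$, so
$$
1\le R_K\le1+2\xi\le2. \tag{12}
$$
Let $a=P(\psi)$, so that $\Gamma=a-\mu(\psi)$. Apply Jensen's inequality on level $K$, where $P_K(Y)=R_K$. Then use (F2) with the identity $Y\psi=1-\psi$. These give
$$
a\ge\frac1{K(1+R_K)}\ge\frac1{3K},\qquad\nu(\psi)\le1-a. \tag{13}
$$

**Step 1: the case $c\le a/2$.** In this case the walker is mostly lost to traps, and we show that the contrast is large.

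Let $h=(f-c-a/8)_+$, so that $h\le2(f-c)^2/a$. Since $h$ is a nondecreasing function of $f$, we have $\mathcal E_G(f,h)\ge0$. By (12), $\mu_0\le2m\nu_\circ$. Thus (10) gives
$$
\mu(h)\le\mu_0(h)\le4m\zeta^2/a .
$$
By (11) and (13), $m\zeta^2\le648\,\xi a^3$. Markov's inequality now gives
$$
\mu(f>c+a/4)\le32m\zeta^2/a^2\le a/8 .
$$
Consequently $\mu(\psi)\le(c+a/4)\,\nu(\psi)+a/8\le7a/8$. Hence $\Gamma\ge1/(24K)$, which implies (7).

From now on assume $c>a/2$. Then $c\ge1/(6K)$, and (11) gives
$$
\frac{\zeta^2}{c^2}\le\frac{864\,\xi}{K^2},\qquad\frac\zeta c+\delta\le\frac1{4K}. \tag{14}
$$

**Step 2: the level weights are bounded.** We claim that $cR_k\le4K$ for every $k$. For an event $E$ determined by $(s,k)$, Cauchy–Schwarz, (F1) and (14) give
$$
\nu_\circ(f1_E)\ge c\,\nu_\circ(E)-\zeta\ge c\left(P_\circ(E)-\frac1{4K}\right).
$$
First let $E$ be level $K$, where $r\ge1$. Since $1\ge\mu(E)=\nu_\circ(fr1_E)$, we obtain $c\le2K$. This proves the claim when $R_k\le2$.

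If $R_k>2$, let $E$ be the part of level $k$ where $Y>1$. By (8), $P_{\circ,k}(Y\le1)\le1/R_k\le1/2$, and $r\ge R_k$ on $E$. Thus $1\ge\mu(E)\ge R_kc/(4K)$, as claimed.

Since $Y^{1-\alpha_k}\le1+Y$, it follows that
$$
r\psi\le\frac{4K}c,\qquad I:=\nu\big((f-c)^2\psi\big)\le\frac{4K\zeta^2}{c}. \tag{15}
$$

**Step 3: the contrast controls two variances.** Put $V=P((\psi-a)^2)$ and $V'=\mu((\psi-a)^2)$. By (8),
$$
P_\circ\big(r\psi(\psi-a)\big)=P\big((1-\psi)(\psi-a)\big)=-V .
$$
With (F1) and (15), this gives $\nu(\psi(\psi-a))\le-V+4K\delta/c$. Also, (F2) gives $\nu(\psi(\psi-a)^2)\le V$.

Write $f=c+(f-c)$ and apply Cauchy–Schwarz for the measure $\psi\nu$:
$$
\mu\big(\psi(\psi-a)\big)\le-cV+4K\delta+\sqrt{IV}\le-\frac{cV}2+4K\delta+\frac I{2c}.
$$
By (11), (14) and (15), the last two terms sum to at most $C\xi/K$. By (13), this is at most $C_1a\xi$ for a universal $C_1$. Since $V'=\mu(\psi(\psi-a))+a\Gamma$, we conclude that
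$$
V'+\frac{cV}2\le a\,(\Gamma+C_1\xi).
$$

Set $\Lambda=\Gamma+(C_1+1)\xi$. The last display shows that $\Lambda\ge\xi$. Since $a\le\min(1,2c)$, it also gives
$$
V\le4\Lambda,\qquad V'\le\min(1,2c)\,\Lambda. \tag{16}
$$
Let $\sigma=\sqrt{K\Lambda}$. It remains to prove $\operatorname{err}(G)\le C\sigma$. Each of $\xi$, $\delta$, $\zeta$ and $\sqrt I$ is at most $C\sigma$.

**Step 4: normalization fixes $a$ and $c$.** Considering the cases $f\ge c/2$ and $f<c/2$ separately gives
$$
(\psi-a)^2\le\frac{2f}c(\psi-a)^2+\frac{4(f-c)^2}{c^2}.
$$
Integrate against $\nu_\circ$ on level $K$, where $f\nu_\circ\le\mu$. By (F1), (14) and (16),
$$
\frac1KP_{\circ,K}\big((\psi-a)^2\big)\le\delta+\frac{2V'}c+\frac{4\zeta^2}{c^2}\le C\Lambda .
$$
Also $P_K((\psi-a)^2)\le KV$. So both $P_{\circ,K}(\psi)$ and $P_K(\psi)$ are within $C\sigma$ of $a$.

By (8), $R_KP_{\circ,K}(\psi)=1-P_K(\psi)$. With (12), this yields $|2a-1|\le C\sigma$. Define
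$$
\kappa=|2\psi-1|=\frac{|1-Y|}{1+Y}=\tanh\frac{|\log Y|}2 .
$$
Then (16) gives
$$
P(\kappa)+\mu(\kappa)\le C\sigma. \tag{17}
$$
By (13) and Cauchy–Schwarz, $\mu(\psi)\le c(1-a)+\sqrt I$. Both $\mu(\psi)$ and $1-a$ are within $C\sigma$ of $1/2$. Hence $(1-c)_+\le C\sigma$.

**Step 5: the three errors.** Let $\ell=P((1-Y)_+)$, so that $\ell\le2P(\kappa)\le C\sigma$. We use two elementary inequalities:

- $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$;
- $y^\alpha\ge\min(1,y)$ for $y>0$ and $0\le\alpha\le1$.

The second gives $K^{-1}\sum_k(1-R_k)_+\le\ell$.

Since $\mu=fR_kY^{1-\alpha_k}\nu_\circ$, facts (F1) and (9) give
$$
\|\mu-\nu_\star\|\le\delta+\nu_\circ\big((1-fR_kY^{1-\alpha_k})_+\big)\le\delta+\zeta+(1-c)_++2\ell\le C\sigma .
$$
With (17) and (F1), this implies $P_\star(\kappa)+P_\circ(\kappa)\le C\sigma$.

Next, $dP/dP_\circ=R_kY^{-\alpha_k}$ and $(1-1/Y)_+\le2\kappa$. Hence
$$
\|P-P_\star\|\le\delta+P_\circ\big((1-R_kY^{-\alpha_k})_+\big)\le\delta+\ell+2P_\circ(\kappa)\le C\sigma .
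$$

Finally,
$$
|G-G_\star|\wedge1\le3\kappa+2\,(1-e^{G_\circ-G_\star}).
$$
The last bracket has $P_\circ$-mean at most $\delta$, and so has $P_\star$-mean at most $2\delta$. Therefore $P_\star(|G-G_\star|\wedge1)\le C\sigma$. ∎

### A.4 Proof of Theorem 1

Let $\omega_t$ and $\Gamma_t$ be the quantities of Proposition 2 for $G_t$, and write $g_t=g_t(G_\circ)$. Let $\mathbb E_t$ denote expectation given everything before the sampling step of epoch $t$. Since $\mu_{G_t}(\chi)\le\omega_t/2$ and $0\le\chi,\psi\le1$,
$$
\mathbb E_tg_t\ge\frac{\omega_t}2+\frac{\Gamma_t}N,\qquad
\mathbb E_tg_t^2\le2\left(\omega_t+\frac{\omega_t}2\right)+\frac2{N^2}.
$$
Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$
12N\,\mathbb E_t\log\left(1+\frac{g_t}{12}\right)\ge\frac{N\omega_t}4+\Gamma_t-\frac1{6N}.
$$
On the other hand, $w_{T+1}(G_\circ)\le1$ gives
$$
\sum_{t=1}^T\log\left(1+\frac{g_t}{12}\right)\le\log|\mathcal G|. \tag{18}
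$$
Therefore
$$
\frac1T\sum_{t=1}^T\mathbb E\left[\frac{N\omega_t}4+\Gamma_t\right]\le\frac{12N\log|\mathcal G|}T+\frac1{6N}.
$$
Insert this into (7) and use $1/N\le\xi$ to get (6). The expected cost is $(N+1)T$. ∎

### A.5 Proof of Proposition 3

(a) The process is reversible for $\nu_G$, with Dirichlet form
$$
\mathcal E_G(f,f)=\nu_G(|\nabla_xf|^2)+\sum_{k<K}\int\big(f(x,k+1)-f(x,k)\big)^2\,\big[\nu_G(dx,k)\wedge\nu_G(dx,k+1)\big]
$$
on $H^1$. The density $f$ is the normalized resolvent applied to $f_0$. Thus $f\in H^1$, $0\le f\le m$, and (10) holds for $h\in H^1$. Only Lemma S2(iii) needs a new argument.

By Lemma S1, $\log Y$ is $2L$-Lipschitz on $\mathcal X$ for each pooled model. Let $\vartheta=\min\{1,(8mY-1)_+\}$. This function does not depend on the level, equals one outside $B$, and satisfies $|\nabla\vartheta|\le4L\,1_B$ almost everywhere.

The bounds on $\nu_\circ(B)$ and $R_k$ are unchanged, so $r\ge1/(16m)$ wherever $\vartheta>0$. Hence
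$$
\mathcal E_\circ(\vartheta f,\vartheta f)\le32m\,\mathcal E_G(f,f)+32L^2m^2\nu_\circ(B)\le C(1+L^2)m^2/N .
$$
Also $\nu_\circ((f-\vartheta f)^2)\le16m^2/N$. Applying (A2) to $\vartheta f$ proves Lemma S2(iii) with $C(1+L^2)\tau$ in place of $\tau$.

(b) Let $\hat w_t$ be the empirical law, and put
$$
d_t=\sup_{s\in\mathcal S,\ g\in\mathbb R}\Big|\sum_H(w_t-\hat w_t)(H)\,\Psi(g-H(s))\Big| .
$$
For fixed $s$, the supremum over $g$ is at most twice the Kolmogorov distance between the laws of $H(s)$ under $w_t$ and $\hat w_t$. This is because $\Psi$ is monotone with values in $[0,2]$. That distance exceeds $x$ with probability at most $2e^{-2nx^2}$ [24].

Choose one point of $\mathcal S$ in each occupied cell of a partition of $[0,1]^D$ into at most $(1+Ln)^D$ cubes of side at most $1/(Ln)$. Since $\Psi$ is 2-Lipschitz, a union bound over these points gives
$$
\mathbb E\,d_t\le C\sqrt{D\log(2+Ln)/n}.
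$$
By (5) for $\hat w_t$, the updated weights sum to at most $1+d_t/6$ before renormalization. So the right side of (18) increases by at most $\sum_td_t/6$. Proposition 2 applies to every normalized model, and the rest of A.4 is unchanged. ∎

### A.6 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Write $f_k=f(\cdot,k)$, $c=\nu_\flat(f_1)$ and $\bar p=\|p\|_\infty\ge1$. Let $\mathcal E_\flat$ be the Dirichlet form of the flat chain. Then
$$
4\mathcal E_{G_\star}(f,f)=\mathcal E_\flat(f_1,f_1)+(\varrho\wedge\nu_\flat)\big((f_2-f_1)^2\big).
$$
Since $\varrho\le\bar p\,(\varrho\wedge\nu_\flat)$,
$$
\nu_\star\big((f-c)^2\big)\le\left(\tfrac12+\bar p\right)\nu_\flat\big((f_1-c)^2\big)+\varrho\big((f_2-f_1)^2\big)\le6\bar p\,\tau_\flat\,\mathcal E_{G_\star}(f,f).\qquad∎
$$

*Proof of Proposition 5.* (a) Here $M\le3$, $\|p\|_\infty\le3/2$ and $\tau_\flat=O(1)$. Moreover, $G_\star-U$ is a constant in $[-1,0]$. Apply Proposition 4, equation (4) with $\delta$ a small multiple of $\varepsilon^2$, and Theorem 1.

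(b) The VESPER flow is $\dot\theta=\eta\sum_kc_k\,(P_{G_\theta,k}-\hat\nu_k)(\partial_\theta G_\theta)$. Here $\eta,c_k>0$, and $\hat\nu_k$ is the empirical law of the physical walkers at level $k$. We have $\partial_\theta G_\theta=(0,-1,1)$. While all walkers are in state 1, exchanges change nothing and
$$
\dot\theta=\eta\sum_kc_k\big(P_{G_\theta,k}(3)-P_{G_\theta,k}(2)\big).
$$
The right side is smooth, vanishes at $\Delta/2$, and is nonpositive above $\Delta/2$. So $\theta_t$ stays in $[\Delta/2,\Delta]$.

The biased energy difference between states 2 and 1 is then $\Delta-(1-\alpha_k)(\Delta-\theta_t)\ge\Delta/2$ at every level. The first departure from state 1 therefore has rate at most $ne^{-\Delta/2}$. ∎

### A.7 Proof of Theorem 6

We call $e^{-U(x)}$ the weight of $x$. All proposals below are symmetric, and any unassigned probability is a proposal to stay in place.

**(a)** Let $\mathcal S=\{1,\dots,n\}\times\{\pm\}$. Above each CV value place $h$ *hub* states of weight one. Give each hub state a *twin* with the same CV value. For each $i$, exactly one of the $2h$ twins above $(i,\pm)$ is a *well* of weight $2h$, and the others have weight zero.

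Then $p=3/2$ on the side of the well and $p=1/2$ on the other side, so there are $2^n$ possible free energies. The uniform law on the hub satisfies (A3) with $M=2$.

A hub state proposes a uniform hub state with probability $1/2$. A hub state and its twin propose each other with probability $1/2$. Let $c$ be the mean of $f$ over the hub, and let $\mathcal E=\mathcal E_{G_\star}(f,f)$. The hub contributes at most $2\mathcal E$ to $\varrho((f-c)^2)$. A well $z'$ attached to $z$ contributes at most
$$
4h\,\varrho(z)\big[(f(z')-f(z))^2+(f(z)-c)^2\big],
$$
and its edge has flux $\varrho(z)/2$. Summing gives $\tau\le2+16h\le18h$.

Place the wells independently and uniformly, and condition on the randomness of the algorithm. For each $i$, its output $G$ guesses the side on which $G(i,\cdot)$ is smaller, with ties broken by a fixed rule.

Fix all wells except the $i$th. Consider the reference run in which every queried twin of index $i$ has weight zero, stopped before it exceeds $h/2$ such queries. Suppose that the actual run makes at most $h/2$ such queries and guesses correctly. Then either the reference run queries the well, or the two runs coincide and the well is on the side guessed by the reference run. This has probability at most $(h/2+h)/(2h)=3/4$.

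With at most $nh/16$ queries, at most $n/8$ indices receive more than $h/2$ queries. So at least $n/8$ guesses are wrong in expectation. Each wrong guess forces $|G-G_\star|\ge\frac12\log3>\frac12$ at a CV value of $P_\star$-mass at least $1/(4n)$. The expected error is therefore at least $1/64$.

**A path inequality.** Suppose that a reversible chain with stationary measure $\pi$ contains a tree of transitions of depth at most $b$, rooted at $z_0$. Suppose that the mass beyond each edge is at most $\Theta$ times its flux. Cauchy–Schwarz along the paths to the root gives
$$
\sum_{z\in\text{tree}}\pi(z)\big(f(z)-f(z_0)\big)^2\le b\,\Theta\,\mathcal E(f,f). \tag{19}
$$

In (b) and (c), $\mathcal T$ is the complete binary tree of depth $n$, with root $o$ and depth function $|x|$. An instance is indexed by a leaf $v$, and the *spine* is the path from $o$ to $v$. We use the two-level ladder.

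**(b)** Let $\mathcal S=\mathcal T$. The space $\mathcal X$ consists of copies of $\mathcal T$, called sheets: one labelled $0$ and one for each leaf. The CV map forgets the sheet. The weights are as follows.

- On sheet $0$, node $x$ has weight $2^{-|x|}$.
- On sheet $v$, it has weight $2^{-|x|}$ on the spine and $2-2^{-|x|}$ elsewhere.
- All other sheets have weight zero.

The total weight lies in $[|\mathcal T|,2|\mathcal T|]$. Hence $\|p\|_\infty\le2$, and the point mass at $(o,0)$ satisfies (A3) with $M\le2^{n+2}$.

The tree edges of sheet $0$ are proposed with probability $1/3$. So is the edge from $(v',0)$ to $(o,v')$, for every leaf $v'$. Within any other sheet, each state proposes each state with probability $1/(2|\mathcal T|)$.

Multiply $\nu_\flat$ and its fluxes by $2|\mathcal T|$. Spine states of sheets $0$ and $v$ now have mass one. Other states have mass $2^{-|x|}$ on sheet $0$ and mass in $[1,2]$ on sheet $v$.

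Let $c$ be the arithmetic mean of $f$ on sheet $v$. Every pair in that sheet has flux at least $1/(2|\mathcal T|)$. The sheet therefore contributes at most $4\mathcal E_\flat(f,f)$ to $\nu_\flat((f-c)^2)$.

Sheet $0$ has mass at most $2(n+1)$, and it hangs from $z_0=(o,v)$ as a tree of depth $2n+1$. The connecting edge and the spine edges have flux $1/3$. An edge into an off-spine node $x$ has flux $2^{-|x|}/3$, with mass at most $n2^{-|x|}$ beyond it. So (19) applies with $\Theta=6(n+1)$.

Since $(f(z_0)-c)^2\le4\mathcal E_\flat(f,f)$, we get $\tau_\flat=O(n^2)$. Proposition 4 then gives $\tau=O(n^2)$.

Now choose $v$ uniformly. Until sheet $v$ is queried, the answers do not depend on $v$. After $Q$ queries, the output therefore lies in sheet $v$ with probability at most $(Q+1)2^{-n}$. That sheet has $\varrho$-mass at least $1/2$, which gives the bound.

**(c)** Let $\mathcal X=\mathcal T$, with each edge proposed with probability $1/3$. Give $o$ and $v$ weight $|\mathcal T|$, and all other nodes weight one. Then $\varrho(o)=\varrho(v)\ge1/3$, so the point mass at $o$ satisfies (A3) with $M=3$.

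Define $s_v(x)=(i,|x|)$, where $i$ is the depth of the last spine node on the path from $o$ to $x$. The CV space is $\mathcal S=\{(i,j):0\le i\le j\le n\}$. By symmetry, the free energy is the same function for every $v$.

Under $\nu_\flat$, a spine node has mass $1/|\mathcal S|$. An off-spine node with CV value $(i,j)$ has mass $2^{-(j-i-1)}/|\mathcal S|$. The edge from $x$ to its parent thus has flux $\nu_\flat(x)/3$.

The subtree at $x$ has mass at most $n\nu_\flat(x)$ off the spine, and at most $1=|\mathcal S|\nu_\flat(x)$ on it. By (19), we may take $\tau_\flat=3n|\mathcal S|$. Since $\|p\|_\infty\le|\mathcal S|\le(n+1)^2$, Proposition 4 gives $\tau=O(n^5)$.

Until $v$ itself is queried, the answers do not depend on $v$. For uniform $v$, the output after $Q$ queries equals $v$ with probability at most $(Q+1)2^{-n}$. A law within $1/6$ of $\varrho$ gives $v$ mass at least $1/6$. Hence $Q\ge2^n/6-1$. ∎
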